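# On the additive approximation threshold for Tikhonov regularized correction of absolute value equations

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper asks how accurately the Tikhonov regularized correction of absolute value equations (AVE) $Ax-|x|=b$ can be computed in polynomial time. Accuracy is measured by the additive error in the square root of the objective function. We show that one convex program, followed by an explicit rounding step, has error at most $1$ for every square matrix $A$, every $b$ and every regularization parameter $\lambda>0$. Unless P = NP, no smaller constant is valid for all $\lambda$: for each fixed rational $\lambda>0$, the best polynomial-time error is at least $\max\{1-11\lambda^{1/5},\,0.14\}$. The main ingredient is a sharp result on the unregularized problem. Every AVE is within Frobenius distance $1$ of the set of feasible ones, and we prove that, for each fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish a feasible AVE from one at distance at least $1-\varepsilon$.

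**Keywords** Absolute value equation, Optimal correction, Tikhonov regularization, Convex relaxation, Hardness of approximation.

**Mathematics Subject Classifications (2020)** 90C32, 90C26, 90C33, 68Q17

## 1 Introduction

Given $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the system of absolute value equations (AVE) asks for a vector $x$ with

$$Ax-|x|=b, \tag{1.1}$$

where the absolute value is taken entrywise. It is equivalent to the linear complementarity problem, and deciding its feasibility is NP-hard [16, 17]. Solvability conditions and numerical methods are surveyed in [11].

An infeasible AVE can be repaired by changing its data. Changes of $b$ alone were studied in [12]. Simultaneous changes of $A$ and $b$ [13, 14] lead to the model

$$\min_{x,E,r}\ \|E\|_F^2+\|r\|^2+\lambda\|x\|^2\quad\text{s.t.}\quad (A+E)x-|x|=b+r, \tag{1.2}$$

where $\lambda\ge0$ is the Tikhonov parameter. Eliminating $E$ and $r$ gives

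$$\min_x\ F_\lambda(x):=\frac{\|Ax-|x|-b\|^2}{1+\|x\|^2}+\lambda\|x\|^2. \tag{1.3}$$

A Newton-type method for (1.3) was proposed in [10], and a bisection method for a norm-constrained variant in [18]. Chen and Han [6] studied a proximal gradient method (PGM) for (1.3) and the convergence of its iterates to a critical point. A critical point can, however, be arbitrarily far from optimal (Example 5.1). Without the term $|x|$, problem (1.3) is a regularized total least squares problem and can be solved globally [2, 19]. With this term, we know of no earlier bound on the best error attainable in polynomial time.

This paper studies that error. Put

$$\Phi_\lambda(x):=\sqrt{F_\lambda(x)},\qquad \Phi_\lambda^*:=\inf_x\Phi_\lambda(x).$$

Thus $\Phi_\lambda(x)$ is the norm of $(E,r,\sqrt\lambda x)$ for the best correction associated with $x$, and $\Phi_0^*$ is the distance from (1.1) to feasibility. For fixed rational $\lambda\geq0$, let $\alpha(\lambda)$ be the infimum of all $\alpha$ such that some deterministic polynomial-time algorithm returns, for all rational $A$ and $b$, a point with $\Phi_\lambda(x)\le\Phi_\lambda^*+\alpha$. We prove that, if P ≠ NP, then $\alpha(0)=1$ and

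$$\max\Big\{1-11\lambda^{1/5},\ \frac{1-\sqrt{2/\pi}}{\sqrt2}\Big\}\le\alpha(\lambda)\le1\qquad(\lambda>0). \tag{1.4}$$

The best error that holds uniformly in $\lambda$ is therefore exactly $1$. The upper bound needs no complexity assumption.

For $\lambda=0$ the result has a simple reading. If $A$ is nonsingular, one may ignore the absolute value, take $x=A^{-1}b$, and obtain a correction of norm less than $1$. Unless P = NP, no polynomial-time method can guarantee a smaller constant, even on feasible equations.

Our relaxation combines the inequality $|x|\le u$ used by Mangasarian [15] with the treatment of $\|x\|^2$ as a separate variable, as in [2, 19]. The new part is the rounding step and its analysis. The lower bounds follow the scheme of Guruswami, Raghavendra, Saket and Wu [9] and of Briët, Regev and Saket [5], in which assignments are encoded in a subspace and tested by sums of independent random variables. Two further difficulties arise here. First, the test must also reject vectors concentrated on few blocks, an obstacle discussed for other problems in [3, 4]. We handle it with tensor powers, in the spirit of the gap amplification in [1, 4]. Second, $A$ is square, so constraints cannot be added without adding variables, and these enlarge the denominator in (1.3). We therefore construct a test that needs only as many equations as the subspace has dimensions.

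Section 2 collects notation and known results. Section 3 presents the algorithm and its error bound, and Section 4 proves the lower bounds. Two examples are given in Section 5, and Section 6 concludes.

## 2 Notations and preliminaries

We write $\|\cdot\|$, $\|\cdot\|_\infty$ and $\|\cdot\|_F$ for the Euclidean, maximum and Frobenius norms. The all-ones vector is $\mathbf 1$, and $\mathbb E_v$ is the average over $v$ in a finite set. Running times refer to the Turing model with rational input.

### 2.1 The optimal correction for a given point

The following lemma is standard; compare [6, Lemma 2.5] and [18].

**Lemma 2.1** *For fixed $x$, the smallest Frobenius norm of a matrix $[E,\ r]$ with $(A+E)x-|x|=b+r$ is $\Phi_0(x)$. The same holds for the spectral norm.*

*Proof* Let $d=Ax-|x|-b$ and $\tilde x=(x^T,-1)^T$. The constraint is $[E,\ r]\tilde x=-d$, so both norms are at least $\|d\|/\|\tilde x\|$. The matrix $-d\tilde x^T/\|\tilde x\|^2$ attains this bound in both norms. ∎

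### 2.2 Two results used in the lower bounds

We need the following form of the PCP theorem.

**Theorem 2.1 ([7, Proposition 2.1.2])** *Consider CNF formulas in which each clause contains three distinct variables and each variable occurs in five clauses. There is $\delta_0>0$ such that it is NP-hard to distinguish the following cases.*

- *YES: the formula is satisfiable.*
- *NO: every assignment violates at least a fraction $\delta_0$ of the clauses.*

The next consequence of the Berry–Esseen theorem is used only in Section 4.4.

**Lemma 2.2 (see [5, Theorem 4.2])** *There is an absolute constant $C$ such that, for independent uniform signs $\xi_i$ and every real vector $c$,*

$$\mathbb E\Big|\sum_i c_i\xi_i\Big|\le\sqrt{2/\pi}\,\|c\|+C\|c\|_\infty .$$

## 3 Convex relaxation and error analysis

Let $\lambda>0$. We assume $b\ne0$, since otherwise $x=0$ is optimal. Consider

$$\min_{x,u,s}\ \frac{\|Ax-u-b\|^2}{1+s}+\lambda s\quad\text{s.t.}\quad -u\le x\le u,\quad\|u\|^2\le s. \tag{3.1}$$

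This problem is convex, because its first term is a quadratic-over-linear function of affine expressions. Taking $u=|x|$ and $s=\|x\|^2$ shows that its optimal value is at most $(\Phi_\lambda^*)^2$.

A solution of (3.1) may have $\|x\|^2$ much smaller than $s$. We therefore move $x$ outward without increasing $\|Ax-b\|$, which is possible because $A$ is square.

---

**Algorithm 1:** Relaxation and rounding for (1.3).

1. Solve (3.1). Let $(x,u,s)$ be the point obtained and $f>0$ the square root of its objective value.
2. For $R=\sqrt s$ and for $R=\sqrt{s(1+1/f)}$, compute $x_R$ as follows.
   - If $A$ is singular, choose $0\ne z\in\ker A$ and take a point of norm $R$ on the line $x+\mathbb Rz$.
   - If $A$ is nonsingular and $\|A^{-1}b\|>R$, take a point of norm $R$ on the segment from $x$ to $A^{-1}b$.
   - Otherwise, take $x_R=A^{-1}b$.
3. Return the point $\hat x$, among these two, with the smaller value of $F_\lambda$.

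---

Step 2 is well defined since $\|x\|\le\|u\|\le\sqrt s\le R$.

### 3.1 The error bound

**Lemma 3.1** *Let $(x,u,s)$ be feasible for (3.1), let $e=Ax-u-b$, and let $R\ge\sqrt s$. Then one of the following holds:*

(i) *$Ax_R=b$ and $\|x_R\|\le R$;*

(ii) *$\|x_R\|=R$ and $\|Ax_R-|x_R|-b\|\le\|e\|+\sqrt{s+R^2}$.*

*Proof* The third case of Step 2 gives (i). In the other two cases, $\|x_R\|=R$ and $Ax_R-b=t(Ax-b)$ for some $t\in[0,1]$. Hence

$$Ax_R-|x_R|-b=te+(tu-|x_R|).$$

Both $tu$ and $|x_R|$ are nonnegative, so $\|tu-|x_R|\|^2\le\|u\|^2+\|x_R\|^2\le s+R^2$. ∎

**Theorem 3.1** *Apply Steps 2 and 3 to any feasible point of (3.1) with objective value $f^2$. Then*

$$\Phi_\lambda(\hat x)\le f+\min\big\{1,\ \sqrt{2/\lambda}\,f\big\}.$$

*In particular, if that point is optimal, then $f\le\Phi_\lambda^*\le\Phi_\lambda(\hat x)\le f+1$.*

*Proof* Put $a=\|e\|/\sqrt{1+s}$, so that $f^2=a^2+\lambda s$.

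First let $R^2=s(1+1/f)$. In case (i) of Lemma 3.1,

$$F_\lambda(x_R)\le1+\lambda R^2\le1+f^2+f\le(f+1)^2 .$$

In case (ii), the Cauchy–Schwarz inequality and the identity $(f+1)s=fR^2$ give

$$\begin{aligned}
\big(a\sqrt{1+s}+\sqrt{s+R^2}\big)^2&\le\Big(\frac{a^2}f+1\Big)\big(f(1+s)+s+R^2\big)\\
&=\Big(\frac{a^2}f+1\Big)\big(f+(f+1)R^2\big)\\
&\le\Big(\frac{a^2}f+1\Big)(f+1)(1+R^2).
\end{aligned}$$

Therefore

$$F_\lambda(x_R)\le(f+1)\Big(\frac{a^2}f+1+\frac{\lambda s}f\Big)=(f+1)^2 .$$

Next let $R^2=s$, and note that $s\le f^2/\lambda$. In case (i), $F_\lambda(x_R)\le s+\lambda s\le(1+1/\lambda)f^2$. In case (ii), $F_\lambda(x_R)\le(a+\sqrt{2s})^2+\lambda s$, and the triangle inequality in $\mathbb R^2$ yields $\Phi_\lambda(x_R)\le f+\sqrt{2s}$. In both cases $\Phi_\lambda(x_R)\le(1+\sqrt{2/\lambda})f$. ∎

### 3.2 Complexity of Algorithm 1

**Theorem 3.2** *Given rational $A$, $b$, $\lambda>0$ and $\varepsilon\in(0,1)$, a rational point $\hat x$ with*

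$$\Phi_\lambda(\hat x)\le\Phi_\lambda^*+\min\big\{1,\ \sqrt{2/\lambda}\,\Phi_\lambda^*\big\}+\varepsilon$$

*can be computed deterministically in time polynomial in the input size and $\log(1/\varepsilon)$. Hence $\alpha(\lambda)\le1$.*

*Proof* The origin has value $\|b\|^2$ in (3.1), so we may add the constraint $s\le1+\|b\|^2/\lambda$. The feasible set is then a bounded convex body containing the ball of radius $1/(8n)$ around $(0,\mathbf 1/(2n),3/4)$. For $\delta>0$, the ellipsoid method [8] finds a rational feasible point whose value is within $\delta^2$ of the optimum, in time polynomial in the input size and $\log(1/\delta)$. For this point, $f\le\Phi_\lambda^*+\delta$.

Each $x_R$ is obtained by rational linear algebra and at most one quadratic equation with coefficients in $\mathbb Q(f)$, where $f^2$ is rational. It can thus be approximated within distance $\delta$ in polynomial time.

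The map $x\mapsto(x,1)/\sqrt{1+\|x\|^2}$ is nonexpansive, so $\Phi_\lambda$ is Lipschitz continuous with modulus $\|A\|_F+\|b\|+1+\sqrt\lambda$. The claim follows from Theorem 3.1 for a suitable $\delta$ of polynomial bit length. ∎

Without regularization, the same error is obtained by linear algebra alone.

**Proposition 3.1** *Every AVE satisfies $\Phi_0^*\le1$. For rational data, a point with $\Phi_0(x)\le1+\varepsilon$ can be computed in polynomial time.*

*Proof* If $A$ is nonsingular, then $x=A^{-1}b$ gives $\Phi_0(x)=\|x\|/\sqrt{1+\|x\|^2}<1$. Otherwise every nonzero $x\in\ker A$ satisfies $\Phi_0(x)\le1+\|b\|/\|x\|$, and we take $\|x\|$ large. ∎

**Remark 3.1** The bound of Theorem 3.1 persists when $\hat x$ is used as the starting point of a descent method, such as the PGM of [6] with exactly solved subproblems.

**Remark 3.2** Let $r_0=\min\{1,\|b\|/(2\|A\|_F+2)\}$. Considering $\|x\|\ge r_0$ and $\|x\|<r_0$ separately gives $F_\lambda(x)\ge\min\{\lambda r_0^2,\|b\|^2/8\}$. The term $\varepsilon$ in Theorem 3.2 can therefore be made relative. So (1.3) can be approximated in polynomial time within any factor larger than $(1+\sqrt{2/\lambda})^2$.

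## 4 Hardness of approximation

We first encode a formula as a subspace, then as a homogeneous equation $Mx=|x|$, and finally as an instance of (1.1).

### 4.1 Encoding a formula as a subspace

Let $\mathcal V$ and $\Lambda$ be finite sets. For $c\in\mathbb R^{\mathcal V\times\Lambda}$, write $c_v=(c_{v,\sigma})_{\sigma\in\Lambda}$ and $\|c\|_*^2=\mathbb E_v\|c_v\|^2$. We call $c$ a *labelling* if every $c_v$ is a standard unit vector. We call it *$\theta$-flat* if

$$\mathbb E_v\|c_v\|_\infty^2\le\theta^2\|c\|_*^2 .$$

**Lemma 4.1** *Fix $\theta>0$. From a formula as in Theorem 2.1, one can compute in polynomial time a rational basis of a nonzero subspace $\mathcal H\subseteq\mathbb R^{\mathcal V\times\Lambda}$, where $|\mathcal V|$ is a perfect square and $|\Lambda|$ is an even number depending only on $\theta$, such that:*

(i) *for $c\in\mathcal H$, the sum $m(c):=\sum_\sigma c_{v,\sigma}$ does not depend on $v$;*

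(ii) *in the YES case, $\mathcal H$ contains a labelling;*

(iii) *in the NO case, every $c\in\mathcal H$ is $\theta$-flat.*

*Proof* **Step 1: the base subspace.** Let the formula have $q$ clauses. Add two new variables for each clause, and let $V_0$ be the set of all variables, so that $|V_0|\le3q$. To each clause attach five pairs $(w_i,\tau_i)\in V_0\times\{0,1\}$. The first three consist of its variables and the values that satisfy it. The last two consist of its new variables and the value $1$.

Let $\mathcal H_0$ be the space of all $d\in\mathbb R^{V_0\times\{0,1\}}$ for which there is a number $m(d)$ with

$$d_{w,0}+d_{w,1}=m(d)\quad(w\in V_0),\qquad\sum_{i=1}^5d_{w_i,\tau_i}=3m(d)\quad\text{for each clause}. \tag{4.1}$$

This space is nonzero: take $d_w=(1/2,1/2)$ for the original variables and $d_w=(1/4,3/4)$ for the new ones. A satisfying assignment extends to one that agrees with exactly three pairs of each clause. So $\mathcal H_0$ contains a labelling in the YES case.

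In the NO case, let $d\in\mathcal H_0$ and $\mu_w=\min\{|d_{w,0}|,|d_{w,1}|\}$. Assign to each $w$ a value $\ell(w)$ maximizing $|d_{w,\ell(w)}|$. Then

$$|d_{w,\ell(w)}-m(d)|=|d_{w,1-\ell(w)}|=\mu_w .$$

If $\ell$ violates a clause, it agrees with at most two of its five pairs. Then (4.1) gives $|m(d)|\le\sum_i\mu_{w_i}$, and hence $m(d)^2\le5\sum_i\mu_{w_i}^2$. At least $\delta_0q$ clauses are violated, and each variable belongs to at most five clauses. Summing over the violated clauses yields

$$m(d)^2\le C_0\,\mathbb E_w\mu_w^2,\qquad C_0:=75/\delta_0 . \tag{4.2}$$

**Step 2: the tensor power.** Fix an even integer $T\ge2(C_0+1)/\theta^2$, and put

$$\mathcal V=V_0^T,\qquad\Lambda=\{0,1\}^T,\qquad\mathcal H=\mathcal H_0^{\otimes T}.$$

Property (i) holds for elementary tensors and thus for all of $\mathcal H$. The tensor power of a labelling is a labelling, which proves (ii).

For (iii), let $c\in\mathcal H$. Write $\sigma^j$ for $\sigma$ with its $j$th bit changed, and define

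$$\mu_j(v)=\max_{\sigma\in\Lambda}\ \min\{|c_{v,\sigma}|,|c_{v,\sigma^j}|\}.$$

We claim that, for every $v$,

$$\sum_{j=1}^T\mu_j(v)^2\le\|c_v\|^2 . \tag{4.3}$$

For each $j$, choose an edge $\{\sigma,\sigma^j\}$ of the cube $\Lambda$ that attains the maximum. A cycle in the cube uses each direction an even number of times, so these $T$ edges form a forest. Root each tree and assign every edge to its endpoint farther from the root. The assigned endpoints are distinct, and the entry of $c_v$ at the $j$th one has modulus at least $\mu_j(v)$. This proves (4.3).

Now fix $j$ and all coordinates of $v$ except $v_j$. Each choice of the bits $\sigma_i$, $i\ne j$, determines a slice $d$ of $c$, indexed by $(v_j,\sigma_j)$, and this slice lies in $\mathcal H_0$. Let $\bar m$ be the largest value of $|m(d)|$ over these slices. By (4.2),

$$\bar m^2\le C_0\,\mathbb E_{v_j}\mu_j(v)^2 .$$

If $c_{v,\sigma}$ is an entry of largest modulus in $c_v$, then $|c_{v,\sigma^j}|\le\mu_j(v)$ and $|c_{v,\sigma}+c_{v,\sigma^j}|\le\bar m$. Thus $\|c_v\|_\infty\le\bar m+\mu_j(v)$. Squaring and averaging, first over $v_j$ and then over the other coordinates, gives

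$$\mathbb E_v\|c_v\|_\infty^2\le2(C_0+1)\,\mathbb E_v\mu_j(v)^2 .$$

Summing over $j$ and using (4.3), we obtain $T\,\mathbb E_v\|c_v\|_\infty^2\le2(C_0+1)\|c\|_*^2$. This proves (iii). ∎

### 4.2 The homogeneous equation

Fix an integer $k\ge1$, and give $\Omega=\{1,\dots,2k^2\}^\Lambda$ the uniform distribution. Let $\xi_\sigma(\omega)$ equal $k$ if $\omega_\sigma=1$, equal $-k$ if $\omega_\sigma=2$, and equal $0$ otherwise. The variables $\xi_\sigma$ are independent and symmetric, with $\mathbb E\xi_\sigma^2=1$ and $\mathbb E|\xi_\sigma|=1/k$.

Index the coordinates of $\mathbb R^N$ by $\mathcal V\times\Omega$. For fixed $k$ and $\theta$, the number $N$ is a perfect square and is polynomial in the size of the formula. Define the rational unit vector $p=N^{-1/2}\mathbf 1$ and the rational linear maps

$$(Xc)_{v,\omega}=N^{-1/2}\sum_\sigma c_{v,\sigma}\xi_\sigma(\omega),\qquad(Yc)_{v,\omega}=N^{-1/2}\sum_\sigma c_{v,\sigma}\Big(|\xi_\sigma(\omega)|-\frac1k\Big).$$

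By independence and symmetry, the subspaces $X\mathcal H$, $Y\mathcal H$ and $\mathbb Rp$ are pairwise orthogonal, and

$$\|Xc\|=\|c\|_*,\qquad\|Yc\|=\nu\|c\|_*,\qquad\nu:=\sqrt{1-k^{-2}}. \tag{4.4}$$

Every labelling $c$ satisfies

$$|Xc|=Yc+p/k,\qquad\|Xc\|=1,\qquad m(c)=1. \tag{4.5}$$

For flat vectors, in contrast, $|Xc|$ has little correlation with $Yc$.

**Lemma 4.2** *If $c$ is $\theta$-flat, then $\langle Yc,|Xc|\rangle\le k\theta\|c\|_*^2$.*

*Proof* Fix $v$ and put

$$Z=\sum_\sigma c_{v,\sigma}\xi_\sigma,\qquad Z_\sigma=Z-c_{v,\sigma}\xi_\sigma,\qquad\Delta_\sigma=\mathbb E(|Z|-|Z_\sigma|).$$

Jensen's inequality gives $\Delta_\sigma\ge0$. By convexity, $|Z|-|Z_\sigma|\le c_{v,\sigma}\xi_\sigma\operatorname{sign}Z$. Summing over $\sigma$ gives

$$\sum_\sigma\Delta_\sigma\le\mathbb E|Z|\le\|c_v\|.$$

The variable $Z_\sigma$ is independent of $\xi_\sigma$, and $Z=Z_\sigma$ unless $|\xi_\sigma|=k$. Hence

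$$\mathbb E\big[(|\xi_\sigma|-1/k)|Z|\big]=\mathbb E\big[(|\xi_\sigma|-1/k)(|Z|-|Z_\sigma|)\big]=(k-1/k)\Delta_\sigma .$$

Multiplying by $c_{v,\sigma}$, summing over $\sigma$ and averaging over $v$ gives

$$\langle Yc,|Xc|\rangle\le k\,\mathbb E_v\big(\|c_v\|_\infty\|c_v\|\big).$$

The Cauchy–Schwarz inequality completes the proof. ∎

**Lemma 4.3** *Fix an integer $k\ge2$. From a formula as in Theorem 2.1, one can compute in polynomial time a rational $N\times N$ matrix $M$ such that:*

(i) *in the YES case, some unit vector $x$ satisfies $Mx=|x|$ and $p^T|x|=1/k$;*

(ii) *in the NO case, $\|Mx-|x|\|\ge(1-k^{-2})\|x\|$ for all $x\in\mathbb R^N$.*

*Proof* Since $0<\nu<1$, we can fix a rational $\theta\in(0,1)$ so small that

$$(\nu-k\theta/\nu)(1-\theta)-\theta\ge\nu^2 . \tag{4.6}$$

Take $\mathcal H$ from Lemma 4.1 and put $K=(|\Lambda|+3)/\theta$. By (4.4), every $x\in\mathbb R^N$ has a unique decomposition

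$$x=Xc+Yc'+z,\qquad c,c'\in\mathcal H,\quad z\perp X\mathcal H+Y\mathcal H .$$

Define

$$Mx=Yc+\frac{m(c)}k\,p+K(Xc'+z).$$

The matrix $M$ is computable by rational linear algebra. In the YES case, take $x=Xc$ for a labelling $c\in\mathcal H$. Then (i) follows from (4.5).

In the NO case, we may assume $\|x\|=1$ by positive homogeneity. Then $\|c\|_*\le1$ and $|m(c)|\le|\Lambda|$. Put $h=\|x-Xc\|$.

If $h\ge\theta$, then (4.4) gives $\|Xc'+z\|\ge\|Yc'+z\|=h$, and so

$$\|Mx-|x|\|\ge K\theta-\|Yc\|-|m(c)|-\|x\|\ge1 .$$

If $h<\theta$, then $\|c\|_*\ge1-\theta$ and $\||x|-|Xc|\|\le\theta$. By orthogonality, $\langle Yc,Mx\rangle=\|Yc\|^2$. Lemma 4.2 now gives

$$\|Mx-|x|\|\ge\frac{\langle Yc,\,Mx-|Xc|\rangle}{\|Yc\|}-\theta\ge\Big(\nu-\frac{k\theta}\nu\Big)\|c\|_*-\theta .$$

By (4.6), the right-hand side is at least $\nu^2=1-k^{-2}$. ∎

### 4.3 Optimality of the constant one

We can now prove the main lower bound. By Proposition 3.1, the distance in its second case cannot be replaced by any number above $1$.

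**Theorem 4.1** *For each fixed integer $k\ge2$, it is NP-hard to distinguish the following two cases for rational $A$ and $b$:*

(i) *the equation (1.1) has a solution of norm $k^3$;*

(ii) *$\Phi_0^*\ge1-3k^{-2}$, that is, every correction $[E,\ r]$ that makes (1.1) feasible has spectral norm, and hence Frobenius norm, at least $1-3k^{-2}$.*

*Proof* Take $M$ from Lemma 4.3. Consider the AVE in $(x,x_0)\in\mathbb R^{N+1}$ with

$$A=\begin{pmatrix}M&0\\k^{-2}p^TM&0\end{pmatrix},\qquad b=\begin{pmatrix}0\\1\end{pmatrix}.$$

In the YES case, scale the vector in Lemma 4.3(i) to have norm $k^3$. Then $k^{-2}p^TMx=k^{-2}p^T|x|=1$, so $(x,0)$ is a solution.

In the NO case, let $(x,x_0)$ be arbitrary and put

$$d=Mx-|x|,\qquad S=\sqrt{\|d\|^2+(1+|x_0|)^2},\qquad D=\sqrt{1+\|x\|^2+x_0^2}.$$

Lemma 4.3(ii) gives $S\ge(1-k^{-2})D$. Moreover, $|p^TMx|\le\|d\|+\|x\|\le S+D$. The residual of the AVE is $(d,\ k^{-2}p^TMx-|x_0|-1)$, so its norm is at least

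$$S-k^{-2}(S+D)\ge\big((1-k^{-2})^2-k^{-2}\big)D\ge(1-3k^{-2})D .$$

Thus $\Phi_0(x,x_0)\ge1-3k^{-2}$. The statement about corrections follows from Lemma 2.1. ∎

**Corollary 4.1** *Suppose that P ≠ NP, and let $\lambda>0$ be a fixed rational number.*

(i) *For no $\varepsilon>0$ is there a polynomial-time algorithm that returns a point with $\Phi_0(x)\le1-\varepsilon$ for every feasible AVE. Consequently, $\alpha(0)=1$.*

(ii) *$\alpha(\lambda)\ge1-11\lambda^{1/5}$.*

(iii) *No polynomial-time algorithm approximates (1.3) within a factor smaller than $1/(1024\lambda)$.*

*Proof* For every $\lambda\geq0$, the first case of Theorem 4.1 gives $\Phi_\lambda^*\le k^3\sqrt\lambda$, and the second gives $\Phi_\lambda(x)\ge1-3k^{-2}$ for all $x$. An algorithm whose guarantee separates these two bounds distinguishes the cases: run it within its time bound and compare the objective value of its output with a fixed rational threshold.

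For (i), choose $k$ with $3k^{-2}<\varepsilon$, and use Proposition 3.1 for the bound $\alpha(0)\le1$.

For (ii), we may assume $\lambda<1$. Then $k=\lceil\lambda^{-1/10}\rceil$ lies in $[2,\,2\lambda^{-1/10}]$, so $3k^{-2}+k^3\sqrt\lambda\le11\lambda^{1/5}$.

For (iii), take $k=2$. The optimal value of (1.3) is then at most $64\lambda$ in the first case and at least $1/16$ in the second. ∎

**Remark 4.1** By Corollary 4.1(iii) and Remark 3.2, Algorithm 1 also attains the best possible order $1/\lambda$ of the multiplicative ratio as $\lambda\to0$, unless P = NP.

### 4.4 An arbitrary regularization parameter

Corollary 4.1(ii) is informative only for small $\lambda$. We now show that no fixed amount of regularization makes the error arbitrarily small. The gap between $1$ and $\sqrt{2/\pi}$ used below is that of the little Grothendieck problem [5].

**Theorem 4.2** *If P ≠ NP, then $\alpha(\lambda)\ge(1-\sqrt{2/\pi})/\sqrt2>0.14$ for every rational $\lambda>0$.*

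*Proof* Fix a small rational $\theta>0$ and a large integer $\beta$. Put $\gamma=\sqrt{2/\pi}+(C+1)\theta$, with $C$ as in Lemma 2.2. Take $\mathcal H$ from Lemma 4.1, define $X$ and $p$ as in Section 4.2 with $k=1$, and let $\mathcal X=X\mathcal H$.

In the YES case, $\mathcal X$ contains a vector $x$ with $|x|=p$. In the NO case, Lemma 2.2 and flatness give $p^T|x|\le(\sqrt{2/\pi}+C\theta)\|x\|$ on $\mathcal X$. Projecting onto $\mathcal X$, we obtain

$$p^T|x|\le\gamma\|x\|\quad\text{whenever}\quad\operatorname{dist}(x,\mathcal X)\le\theta\|x\| . \tag{4.7}$$

Choose a rational $g\in\mathcal X$ with $\|g\|\ge1$. Write $x=x'+tp+z$ with $x'\in\mathcal X$ and $z\perp\mathcal X+\mathbb Rp$, and define

$$Ax=\frac{2\beta+1}\theta\,(tg+z),\qquad b=-\beta p .$$

Then $A$ vanishes on $\mathcal X$, its range is orthogonal to $p$, and $\|Ax\|\ge(2\beta+1)\operatorname{dist}(x,\mathcal X)/\theta$. Put $L=(\beta\sqrt\lambda)^{1/2}$.

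In the YES case, take $x\in\mathcal X$ with $|x|=(\beta/L)p$. Then $F_\lambda(x)\le(L-1)^2+L^2$, and so

$$\sqrt2\,\Phi_\lambda^*\le\sqrt{(2L-1)^2+1}. \tag{4.8}$$

In the NO case, we claim that every $x$ satisfies

$$\|Ax-|x|-b\|\ge\beta-1-\gamma\|x\| .$$

The component of the residual along $p$ is $\beta-p^T|x|$. This proves the claim if $\|x\|\le1$ or if (4.7) applies. In the remaining case, the residual has norm at least $(2\beta+1)\|x\|-\|x\|-\beta\ge\beta$.

With $D=\sqrt{1+\|x\|^2}$ we have $F_\lambda(x)+\lambda=\Phi_0(x)^2+\lambda D^2$. The claim therefore gives

$$\sqrt{2(F_\lambda(x)+\lambda)}\ge\Phi_0(x)+\sqrt\lambda D\ge\frac{\beta-1}D-\gamma+\sqrt\lambda D\ge2\big((\beta-1)\sqrt\lambda\big)^{1/2}-\gamma . \tag{4.9}$$

As $\beta\to\infty$, (4.8) and (4.9) show that $\sqrt2\,\Phi_\lambda^*$ is at most $2L-1+o(1)$ in the YES case and at least $2L-\gamma-o(1)$ in the NO case. The $o(1)$ terms do not depend on the formula. Given $\alpha<(1-\sqrt{2/\pi})/\sqrt2$, we can thus fix $\theta$ and $\beta$ so that an algorithm with error $\alpha$ distinguishes the two cases. ∎

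Theorem 3.2, Corollary 4.1(ii) and Theorem 4.2 together prove (1.4).

## 5 Examples

Both examples are one-dimensional and can be checked by hand. The first shows that local optimality gives no error bound.

**Example 5.1** Fix $\lambda>0$, and let $A=t$ and $b=t-1$ with $t>1$. The point $x=1$ solves (1.1), so $\Phi_\lambda^*\le\sqrt\lambda$. For $x<0$,

$$F_\lambda(x)=\frac{((t+1)|x|+t-1)^2}{1+x^2}+\lambda x^2\ge(t-1)^2 .$$

For large $t$ we have

$$F_\lambda(-3)=\frac{(4t+2)^2}{10}+9\lambda<2t^2+\lambda=F_\lambda(-1).$$

Since $F_\lambda$ is coercive, it has a local minimizer in $(-\infty,-1)$. The error of this critical point is at least $t-1-\sqrt\lambda$, which is unbounded in $t$. Algorithm 1 has error at most $1$ for every $t$.

The second example shows, without any complexity assumption, that the constant $1$ in Theorem 3.1 and Proposition 3.1 cannot be lowered.

**Example 5.2** Let $A=0$ and $b=1$. Then $F_\lambda(x)=(1+|x|)^2/(1+x^2)+\lambda x^2$, so $\Phi_\lambda^*=1$ for all $\lambda\ge0$. For $\lambda>0$, the point $(0,0,\lambda^{-1/2})$ has value at most $2\sqrt\lambda$ in (3.1). The gap $\Phi_\lambda^*-f$ of the relaxation therefore tends to $1$ as $\lambda\to0$.

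## 6 Conclusion

One convex program and an explicit rounding step solve the Tikhonov regularized correction problem with additive error at most $1$ in $\Phi_\lambda$. Unless P = NP, this constant is optimal for $\lambda=0$ and in the limit $\lambda\to0$, and it is optimal up to a factor of $7$ for every fixed rational $\lambda>0$. The sharp lower bound rests on Theorem 4.1, which shows that feasible equations cannot be efficiently distinguished from equations at almost the largest possible distance from feasibility. The exact value of $\alpha(\lambda)$ for a fixed $\lambda>0$ remains open.
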